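\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Nor}{\operatorname{Nor}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\begin{document}

\begin{center}
\textbf{A RADEMACHER THEOREM FOR CONVEX-VALUED MAPS\\ AND ITS FAILURE IN HILBERT SPACE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

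\bigskip

\noindent{\small\textbf{Abstract: }We determine to what extent proto-differentiability, the standard hypothesis in the calculus of Bouligand derivatives, follows from Lipschitz continuity. We prove that a Lipschitz map from a separable Banach space to the compact convex subsets of $\R^m$ is proto-differentiable, for almost every parameter, at the maximizer of almost every linear functional. Its derivative there is the sum of a linear operator and the tangent cone to the value. This gives exact calculus rules for sums and, under uniform metric subregularity, for perturbation maps, with no derivability assumption. In contrast, we construct a Lipschitz map with compact convex values in $\ell_2$ whose Ursescu derivative, at every point of the graph, is empty outside a single line of directions.}

\section{Introduction}

Derivatives of set-valued maps, defined through tangent cones to their graphs, are a basic tool in sensitivity analysis, optimization and control (see \cite{AubFra}, \cite{RocWet}). Their calculus rests on two kinds of assumptions. A qualification condition turns approximate solutions into exact ones, and a derivability condition allows tangent vectors to different sets to be computed along the same sequence of scales. Durea and Strugariu \cite{DurStr} showed that, in arbitrary Banach spaces, metric subregularity is enough for the first purpose and Rockafellar's proto-differentiability \cite{Roc} for the second.

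This paper concerns the second assumption. For a sum of Lipschitz maps the subregularity condition of \cite[Theorem 3.7]{DurStr} always holds, so only proto-differentiability has to be checked. For single-valued maps into $\R^m$ or into a Hilbert space, Rademacher's theorem provides it almost everywhere. We ask whether the same is true for set-valued maps. Some regularity of the values is needed, since the constant map whose value is the Cantor set is nowhere proto-differentiable. We therefore start from convex values.

Almost everywhere results are known when the graph is a Lipschitz manifold (see \cite{Gfr} and its references). For convex-valued maps, the closest work we know is that of Daniilidis and Quincampoix \cite{DanQui}, in finite dimensions. They treat simplices with Lipschitz vertices. They also treat maps whose values are strictly convex bodies and whose maximizers of linear functionals are Lipschitz in the parameter, a condition stronger than Lipschitz continuity of the map. In the second case they obtain a derivative at almost every boundary point with respect to surface measure. However, the points needed in optimization are the optimal solutions, and these typically lie on edges, at corners or in other sets of surface measure zero.

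We answer the question for both finite and infinite dimensional ranges. For values in $\R^m$, Lipschitz continuity and convexity suffice: at almost every parameter, the map has a derivative of the simplest possible form at the maximizer of almost every linear functional (Theorem \ref{main}). The same holds at almost every point of each singular stratum of the value, with respect to the Hausdorff measure of the corresponding dimension (Corollary \ref{strata}). This is so although the maximizers need not be Lipschitz in the parameter. The proof uses a covering lemma for the sections of an arbitrary convex function. For values in $\ell_2$ the answer is negative as soon as there are two parameters, even for compact values: there may be no point of the graph at which the Ursescu derivative is defined in two independent directions (Theorem \ref{counter}). It is known that one cannot choose a point in every bounded closed convex subset of $\ell_2$ in a Lipschitz way (see \cite{PrzYos}), but that obstruction uses an infinite dimensional family of sets and does not exclude points of differentiability.

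Section 2 fixes the notation and lists the known results we use. Section 3 contains the differentiability theorem, an exact sum rule and an example showing that exceptional functionals do occur. In Section 4 we pass to perturbation maps, whose values need not be convex. The Hilbert space construction occupies Section 5, and a few comments close the paper.

\section{Preliminaries and tools}

Throughout, $X$ is a separable Banach space and $U\subset X$ is open. We write $B(x,r)$ for open balls, $d(x,A)$ for the distance to a set, $|\cdot|$ for the Euclidean norm, $\vol$ for Lebesgue outer measure and $\mathcal H^k$ for Hausdorff measure. The Fr\'echet normal cone to $A$ at $y$ is $\widehat N(A,y)$, and
\[
\Nor A:=\{(y,p)\mid y\in A,\ p\in\widehat N(A,y)\}.
\]
A set-valued map $F$ with nonempty values is $L$-Lipschitz if $d(y,F(x'))\le L\|x-x'\|$ whenever $y\in F(x)$. It has the Aubin property around a point of its graph if this holds, for some $L$, when $(x,y)$ and $(x',y)$ are close to that point.

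\begin{df}
The Bouligand and the Ursescu tangent cones to $A$ at $a\in A$ are
\begin{align*}
T_B(A,a)&=\{v\mid\liminf_{t\downarrow0}t^{-1}d(a+tv,A)=0\},\\
T_U(A,a)&=\{v\mid\lim_{t\downarrow0}t^{-1}d(a+tv,A)=0\}.
\end{align*}
For $F:U\rightrightarrows Y$ and $*\in\{B,U\}$, the derivative $D_*F(x,y):X\rightrightarrows Y$ is the map with graph $T_*(\Gr F,(x,y))$. If the two derivatives coincide, $F$ is proto-differentiable at $(x,y)$.
\end{df}

Put $\Delta_t(u):=t^{-1}(F(x+tu)-y)$. Under the Aubin property,
\begin{equation}\label{quot}
\begin{aligned}
D_BF(x,y)(u)&=\{v\mid\liminf_{t\downarrow0}d(v,\Delta_t(u))=0\},\\
D_UF(x,y)(u)&=\{v\mid\lim_{t\downarrow0}d(v,\Delta_t(u))=0\}.
\end{aligned}
\end{equation}
Proto-differentiability then means that, for every $u$, the sets $\Delta_t(u)$ converge in the Painlev\'e--Kuratowski sense. We shall obtain a stronger property.

\begin{df}
We say that $F$ is linearly differentiable at $(x,y)\in\Gr F$ if there is a bounded linear operator $A:X\to Y$ such that
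\[
D_UF(x,y)(u)=D_BF(x,y)(u)=Au+T_B(F(x),y)\quad\text{for all }u\in X.
\]
\end{df}

For a Lipschitz function this is G\^ateaux differentiability. For a Lipschitz convex-valued map it implies semi-differentiability (see \cite[Proposition 3.6]{DurStr}). It also implies that the derivative is a convex process, which is the notion of differentiability used in \cite{DanQui}.

A property holds for \emph{almost every} $x\in U$ if it holds outside a Borel set which is null for every nondegenerate Gaussian measure on $X$. In finite dimensions this is the usual meaning. We use the following known facts.

\begin{thm}\label{tools}
(i) \emph{(\cite[Chapter 6]{BenLin})} A Lipschitz function $U\to\R$ is G\^ateaux differentiable almost everywhere.

(ii) \emph{(\cite[4.18 and 11.36]{RocWet})} A sequence of closed convex sets in $\R^m$ which meet a fixed ball has a subsequence $(C_k)$ converging to a nonempty closed convex set $C$. The support functions then epi-converge. In particular, for every $q$ one has $\sigma_C(q)\le\liminf\sigma_{C_k}(q)$, and $\sigma_{C_k}(q_k)\to\sigma_C(q)$ for some $q_k\to q$.

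(iii) \emph{(Brenier \cite{Bre})} If $O\subset\R^2$ is nonempty, bounded and open and $\varepsilon>0$, there is a convex $\varepsilon$-Lipschitz function on $\R^2$ whose gradient carries the normalized Lebesgue measure of $O$ to that of $B(0,\varepsilon)$.
\end{thm}

\section{Almost everywhere calculus of derivatives}

We shall work with support functions. The behavior of a convex set near a maximizer is governed by the set of almost normal directions at that point, which may be arbitrarily thin and need not shrink to a point. The Lebesgue density theorem says nothing about such sets, so we first provide a substitute.

Let $h:\R^m\to\R$ be convex and let $\Omega$ be a closed cube. A \emph{section} of height $s\in(0,1]$ is a set
\[
S=\{q\in\Omega\mid h(q)-\ell(q)\le s\},
\]
where $\ell\le h$ is affine and equals $h$ at some point of $\Omega$. Sections are compact convex sets with nonempty interior. Covering theorems for them are classical under a doubling condition on the Monge--Amp\`ere measure \cite{CafGut}. No such condition is available here, and we adapt instead the argument on Macbeath regions of Ewald, Larman and Rogers \cite{ELR}.

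\begin{lm}\label{cover}
For $\theta\in(0,1)$ there is $c=c(m,\theta)$ with the following property. For every measurable $E\subset\Omega$, the union $Z$ of all sections $S$ satisfying
\begin{equation}\label{bad}
\vol(S\setminus E)\ge\theta^m\vol S
\end{equation}
has $\vol Z\le c\vol(\Omega\setminus E)$. If a section $S$ contains a point outside $Z$, then
\begin{equation}\label{meets}
E\cap\big((1-\theta)q+\theta S\big)\neq\emptyset\quad\text{for every }q\in S.
\end{equation}
\end{lm}

\begin{pf}
Choose $\lambda\in(0,1)$ with $1-\lambda^m=\theta^m/2$ and put $\eta=(1-\lambda)/(m+1)$. The core of a section $S$ with centroid $b$ is $S^\circ=b+\lambda(S-b)$. Minkowski's inclusion $b-S\subset m(S-b)$ gives $S-S\subset(m+1)(S-b)$. Hence $q+\eta(S-S)\subset S$ for $q\in S^\circ$.

Let $S,S'$ be sections of heights $s$ and $s'\le2s$ whose cores have a common point $q$, and take $w\in\eta(S'-S')$. Since $q\pm w\in S'$,
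\[
h(q+w)+h(q-w)-2h(q)\le2s'\le4s.
\]
Let $\ell$ be the affine function defining $S$, touching $h$ at $p\in\Omega$. As $h-\ell\ge0$ and $(h-\ell)(q)\le s$, we get $(h-\ell)(q\pm w)\le6s$. By convexity both points $p+(q\pm w-p)/6$ belong to $S$, so $w/3\in S-S$. Therefore
\begin{equation}\label{engulf}
S'\subset q+3\eta^{-1}(S-S)\subset b+\Lambda(S-b),\qquad\Lambda:=(m+1)(1+3\eta^{-1}).
\end{equation}

Consider only the sections satisfying (\ref{bad}). For $k=0,1,\dots$ in turn, select a maximal family of those with height in $(2^{-k-1},2^{-k}]$ whose cores are disjoint from each other and from the cores selected earlier. We obtain countably many sections $S_i$, and by (\ref{engulf}) their $\Lambda$-dilates cover $Z$. The choice of $\lambda$ gives $\vol(S_i^\circ\setminus E)\ge\frac12\theta^m\vol S_i$. Thus
\[
\vol Z\le\Lambda^m\sum_i\vol S_i\le2\theta^{-m}\Lambda^m\vol(\Omega\setminus E).
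\]
Finally, $(1-\theta)q+\theta S$ is a subset of $S$ of measure $\theta^m\vol S$, so it meets $E$ when (\ref{bad}) fails.
\end{pf}

At a point $p$ where $h$ is differentiable, we write $\ell_p$ for its tangent affine function. The second part of the next lemma is closely related to the disintegration theorem of Caravenna and Daneri \cite{CarDan}.

\begin{lm}\label{dens}
Let $h:\R^m\to\R$ be convex.

(i) Let $h_t:\R^m\to\R$, $0<t<t_0$, be convex functions depending continuously on $t$. Suppose that $g_t:=(h_t-h)/t$ is bounded on bounded sets, uniformly in $t$, and that $g_t\to g$ almost everywhere as $t\downarrow0$. Then, for almost every $p$,
\begin{equation}\label{epi}
\liminf_{t\downarrow0,\ q\to p}\frac{h_t(q)-\ell_p(q)}{t}\ge g(p).
\end{equation}

(ii) If $\mathcal G\subset\R^m$ has full measure, then for almost every $p$ the set $\mathcal G\cap N_p$ is dense in $N_p:=\{q\mid h(q)=\ell_p(q)\}$.
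\end{lm}

\begin{pf}
Fix $\Omega=[-R,R]^m$, $\theta\in(0,1/2)$ and $\delta>0$.

(i) Let $M>0$ bound $|g_t|$ on $\Omega$. By Egorov's theorem there is a compact $E\subset\Omega$ with $\vol(\Omega\setminus E)<\delta$ on which $g_t\to g$ uniformly. In particular $g|_E$ is continuous. Divide $\Omega$ into finitely many closed cubes $Q$ such that $g$ oscillates by at most $\theta$ on each $E\cap Q$, and apply Lemma \ref{cover} in each of them. Outside a set of measure at most $(1+c)\delta$, a point $p\in\Omega$ belongs to $E$, is interior to some $Q$, is a point of differentiability of $h$, and lies outside the set $Z$ associated with $Q$. For such $p$ consider the convex functions
\[
f_t:=\frac{h_t-\ell_p}{t}-g(p)=\frac{h-\ell_p}{t}+g_t-g(p).
\]
Take $t$ so small that $2Mt\le1$ and $|g_t-g|\le\theta$ on $E$, and put $S=\{q\in Q\mid(h-\ell_p)(q)\le2Mt\}$. Then
\[
f_t\ge0\text{ on }Q\setminus S,\qquad f_t\le4M\text{ on }S,\qquad f_t\ge-2\theta\text{ on }E\cap Q.
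\]
For $q\in S$, relation (\ref{meets}) and convexity give $-2\theta\le(1-\theta)f_t(q)+4M\theta$. Hence $f_t\ge-(4+8M)\theta$ on all of $Q$. Since $c$ does not depend on $\delta$, the left side of (\ref{epi}) is at least $g(p)-(4+8M)\theta$ for almost every $p\in\Omega$. Let $\theta\to0$ and then $R\to\infty$ along sequences.

(ii) Take a compact $E\subset\mathcal G\cap\Omega$ with $\vol(\Omega\setminus E)<\delta$, and let $p\in\Omega\setminus Z$ be a point of differentiability of $h$. The sections $\{h-\ell_p\le s\}\cap\Omega$ decrease to $N_p\cap\Omega$ as $s\downarrow0$. By (\ref{meets}) and compactness, $E$ meets $(1-\theta)q+\theta(N_p\cap\Omega)$ for every $q\in N_p\cap\Omega$. Since $N_p$ is convex, each such $q$ is within $\theta\operatorname{diam}\Omega$ of $\mathcal G\cap N_p$. Let $\delta\to0$, then $\theta\to0$, then $R\to\infty$.
\end{pf}

We can now prove the first main result.

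\begin{thm}\label{main}
Let $F:U\rightrightarrows\R^m$ be Lipschitz with nonempty compact convex values. Then almost every $x\in U$ has the following property: for almost every $p\in\R^m$, the functional $\ip p\cdot$ has a unique maximizer $y$ on $F(x)$, and $F$ is linearly differentiable at $(x,y)$.
\end{thm}

\begin{pf}
Let $L$ be a Lipschitz constant of $F$ and put $H(x,q)=\sigma_{F(x)}(q)$. The function $H(\cdot,q)$ is $L|q|$-Lipschitz. The pairs $(x,q)$ for which it is G\^ateaux differentiable at $x$ form a Borel set, since this can be tested on countably many directions. By Theorem \ref{tools} (i) and Fubini's theorem, for almost every $x$ the G\^ateaux derivative $a(q)\in X^*$ of $H(\cdot,q)$ at $x$ exists for almost every $q$. Fix such an $x$ and put $h=H(x,\cdot)$.

Let $W=-W$ be a countable dense subset of $X$. For $u\in W$, Lemma \ref{dens} (i) applies to $h_t=H(x+tu,\cdot)$, with $g(q)=a(q)u$. Let $\mathcal G$ be the set of points at which $h$ is differentiable, $a$ is defined and (\ref{epi}) holds for all $u\in W$. It has full measure. Take $p\in\mathcal G$ satisfying the conclusion of Lemma \ref{dens} (ii). Then $y=\nabla h(p)$ is the unique maximizer of $\ip p\cdot$ on $F(x)$, $\ell_p=\ip\cdot y$, and $N:=N_p$ is the normal cone to $F(x)$ at $y$. Choose a basis $(q_i)$ of $\operatorname{span}N$ inside $\mathcal G\cap N$, and define a bounded linear operator $A:X\to\operatorname{span}N$ by $\ip{q_i}{Au}=a(q_i)u$.

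Fix $u\in W$ and $t_k\downarrow0$. After passing to a subsequence, $\Delta_{t_k}(\pm u)$ converge to nonempty closed convex sets $C_\pm$. We have
\[
\sigma_{\Delta_t(\pm u)}(q)=\frac{H(x\pm tu,q)-\ip qy}{t},
\]
which differs from $(h(q)-\ip qy)/t$ by at most $L\|u\||q|$. By Theorem \ref{tools} (ii), $\sigma_{C_\pm}$ is finite on $N$ and equal to $+\infty$ elsewhere.

Let $q\in\mathcal G\cap N$. Then $\ell_q=\ip\cdot y$ and $\sigma_{\Delta_t(\pm u)}(q)\to\pm a(q)u$. Theorem \ref{tools} (ii), together with (\ref{epi}) at $q$, gives
\[
\sigma_{C_\pm}(q)=\pm a(q)u.
\]
Both support functions are continuous on the relative interior of $N$, where $\mathcal G$ is dense. So $\sigma_{C_+}=-\sigma_{C_-}$ on that relative interior. Being convex, concave and positively homogeneous, $\sigma_{C_+}$ coincides there with a linear function. The equality extends to $N$, because a finite lower semicontinuous convex function on a closed segment is continuous. Evaluating at the $q_i$, we see that this linear function is $\ip\cdot{Au}$. Since $T_B(F(x),y)$ is the polar of $N$, we conclude that
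\[
C_+=Au+T_B(F(x),y).
\]
The limit does not depend on the subsequence, so $\Delta_t(u)\to Au+T_B(F(x),y)$ for $u\in W$. The Hausdorff distance between $\Delta_t(u)$ and $\Delta_t(u')$ is at most $L\|u-u'\|$, so the convergence holds for all $u\in X$. The conclusion follows from (\ref{quot}).
\end{pf}

At these points the sum rule of \cite[Theorem 3.7]{DurStr} needs no further assumption, and it becomes an equality after closure.

\begin{cor}
Let $F_1,F_2$ be as in Theorem \ref{main}. For almost every $x$ and almost every $p$, the maximizers $y_i$ of $\ip p\cdot$ on $F_i(x)$ satisfy, for all $u\in X$,
\[
D_B(F_1+F_2)(x,y_1+y_2)(u)=\cl\big[D_BF_1(x,y_1)(u)+D_BF_2(x,y_2)(u)\big].
\]
\end{cor}

\begin{pf}
Apply Theorem \ref{main} to $F_1$, $F_2$ and $F_1+F_2$, and write the three derivatives as $A_1u+T_1$, $A_2u+T_2$ and $Au+T$. By convexity of the values, $T=\cl(T_1+T_2)$. By (\ref{quot}), $(A_1+A_2)u\in Au+T$ for all $u$. Replacing $u$ by $-u$, we get $(A_1+A_2-A)u\in T\cap(-T)$. Hence $Au+T=(A_1+A_2)u+T$.
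\end{pf}

Theorem \ref{main} does not extend to all points of $F(x)$. In the next example it fails for one fixed $p$ at every $x$.

\begin{examp}\label{ex}
Let $a_k=2^{-k^2}$ and $w_k(x)=a_k\,d(x/a_k^2,\mathbb Z)$ for $k\ge1$, $x\in\R$. Thus $0\le w_k\le a_k/2$ and $w_k$ is $a_k^{-1}$-Lipschitz. Put $w=\sum_kw_k$ and
\[
H(x,q)=q^2+q\sum_{a_k\ge|q|}w_k(x),\qquad\varphi(x,y)=\sup_{q\in\R}\,(qy-H(x,q)).
\]
Since $a_{k+1}\le a_k/8$, both functions are $2$-Lipschitz in $x$, and $q^2/4\le H(x,q)-qw(x)\le2q^2$. Hence
\[
(y-w(x))^2/8\le\varphi(x,y)\le(y-w(x))^2.
\]
The map $F(x)=\{(y,r)\mid|y|\le1,\ \varphi(x,y)\le r\le4\}$ is Lipschitz with compact convex values, and $z=(w(x),0)$ is the maximizer for $p=(0,-1)$.

For $t=a_ka_{k+1}$ we have $|w(x+t)-w(x)|\le3a_{k+1}=o(\sqrt t)$, so $0\in D_BF(x,z)(1)$. On the other hand, there is $t\in(0,a_k^2]$ with $|w_k(x+t)-w_k(x)|\ge a_k/4$, and the other terms together change by $o(a_k)$. Then $|w(x+t)-w(x)|\ge\sqrt t/5$ for large $k$, so $0\notin D_UF(x,z)(1)$.
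\end{examp}

\section{Calculus of derivatives of perturbation maps}

We turn to maps defined by constraints. Convexity of the values is replaced by a metric subregularity estimate which is uniform in the parameter.

\begin{thm}\label{pen}
Let $V\subset\R^m$ be an open ball and let $F:U\rightrightarrows\R^m$ have closed values. Let $\varphi_1,\dots,\varphi_n:U\times V\to[0,\infty)$ be bounded Lipschitz functions which vanish on $\Gr F\cap(U\times V)$, and put $\varphi=\sum_i\varphi_i$. Suppose that, for some $\kappa,\mu>0$, all the functions $\varphi_i(x,\cdot)+\kappa|\cdot|^2$ are convex and
\begin{equation}\label{subreg}
d(y,F(x))\le\mu\varphi(x,y)\quad\text{for all }(x,y)\in U\times V.
\end{equation}
Then, for almost every $x\in U$ and $\mathcal H^m$-almost every $(y,p)\in\Nor F(x)$ with $y\in V$:

(i) $F$ is linearly differentiable at $(x,y)$;

(ii) each $\varphi_i$ has one-sided directional derivatives $\varphi_i'(u,v)$ at $(x,y)$ in all directions, and $D_BF(x,y)(u)=\{v\mid\varphi_i'(u,v)=0\text{ for all }i\}$.
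\end{thm}

\begin{pf}
Put $\kappa'=n\kappa+1$ and $\psi(x,y)=\varphi(x,y)+\kappa'|y|^2$, extended by continuity to $U\times\cl V$. For $R>\sup\psi$, the map
\[
\widetilde F(x)=\{(y,r)\mid y\in\cl V,\ \psi(x,y)\le r\le R\}
\]
is Lipschitz with compact convex values. Fix $x$ for which it satisfies the conclusion of Theorem \ref{main}. Let $y(q)$ be the maximizer of $\ip q\cdot-\psi(x,\cdot)$ on $\cl V$. It is a Lipschitz function of $q$, by strong convexity. The exceptional functionals in Theorem \ref{main} form a null cone in $\R^{m+1}$. So, for $q$ outside a null set $Z\subset\R^m$, the functional $(q,-1)$ is not exceptional, and $\widetilde F$ is linearly differentiable at the point of $\widetilde F(x)$ with coordinates $y(q)$ and $\psi(x,y(q))$.

Let $(y,p)\in\Nor F(x)$ with $y\in V$ and $|p|\le1/\mu$. Then $\mu p$ is a Fr\'echet subgradient of $d(\cdot,F(x))$ at $y$ \cite[8.53]{RocWet}. By (\ref{subreg}), $p$ is a Fr\'echet subgradient of $\varphi(x,\cdot)$ at $y$, so $y=y(q)$ for $q=p+2\kappa'y$. The pairs for which $q\in Z$ lie in the image of $Z$ under the Lipschitz map $q\mapsto(y(q),q-2\kappa'y(q))$, which is $\mathcal H^m$-null. Longer normals are covered by countably many dilations of $p$. It is therefore enough to prove (i) and (ii) at a point $y\in F(x)\cap V$ such that $\widetilde F$ is linearly differentiable at $(x,(y,\psi(x,y)))$. Let $u\mapsto(Au,\beta(u))$ be the corresponding operator.

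The Bouligand and Ursescu derivatives of $\widetilde F$ there have as graphs the epigraphs of the lower and the upper directional derivatives of $\psi$ at $(x,y)$. Hence $\psi'(u,v)$ exists and equals $\beta(u)+\psi'(0,v-Au)$. Subtracting the smooth term, we obtain
\[
\varphi'(u,v)=\alpha(u)+\varphi'(0,v-Au)
\]
with $\alpha$ linear. Since $\varphi\ge0=\varphi(x,y)$, we have $\alpha(u)=\varphi'(u,Au)\ge0$ for all $u$, so $\alpha=0$. If $v\in D_BF(x,y)(u)$, then $\varphi'(u,v)=0$. Conversely, by (\ref{subreg}), this equality implies $v\in D_UF(x,y)(u)$. In the same way $T_B(F(x),y)=\{v\mid\varphi'(0,v)=0\}$. This proves (i).

For (ii), put $x_t=x+tu$ and $y_t=y+tAu$. Then $0\le\varphi_i(x_t,y_t)\le\varphi(x_t,y_t)=o(t)$. For small $s>t>0$, the convexity assumption gives
\[
\varphi_i(x_t,y_t+tv)\le\varphi_i(x_t,y_t)+\frac ts\,\varphi_i(x_t,y_t+sv)+\kappa ts|v|^2.
\]
Divide by $t$, let $t\downarrow0$ and then $s\downarrow0$. We get
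\[
\limsup_{t\downarrow0}t^{-1}\varphi_i(x_t,y_t+tv)\le\varphi_i'(0,v).
\]
The sum over $i$ of these quotients converges to $\varphi'(u,Au+v)=\sum_i\varphi_i'(0,v)$. So each quotient converges to its upper bound, and (ii) follows.
\end{pf}

\begin{cor}\label{strata}
Let $F:U\rightrightarrows\R^m$ have nonempty closed convex values and the Aubin property around each point of its graph. For almost every $x$, $F$ is linearly differentiable at $(x,y)$:

(i) when $y$ is the projection of $z$ onto $F(x)$, for almost every $z\in\R^m$;

(ii) for $\mathcal H^k$-almost every $y\in F(x)$ with $\dim\widehat N(F(x),y)\ge m-k$, for each $k=0,\dots,m$.
\end{cor}

\begin{pf}
The function $d(y,F(x))$ is convex in $y$ and Lipschitz near each point of $\Gr F$. Apply Theorem \ref{pen} to it on countably many neighborhoods covering the graph. For almost every $x$, the set $\Sigma$ of $(y,p)\in\Nor F(x)$ such that $F$ is not linearly differentiable at $(x,y)$ is $\mathcal H^m$-null. Its image under $(y,p)\mapsto y+p$ is null, which gives (i). By Eilenberg's inequality \cite[2.10.25]{Fed},
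\[
\int^*\mathcal H^{m-k}(\{p\mid(y,p)\in\Sigma\})\,d\mathcal H^k(y)\le c_m\mathcal H^m(\Sigma)=0.
\]
Each nonempty fiber is a whole normal cone, and (ii) follows.
\end{pf}

Consider now the perturbation map
\[
F(x)=\{y\in C(x)\mid f(x,y)\in K(x)\}.
\]
For fixed sets $C$ and $K$, one of which is derivable, its derivative is computed in \cite[Theorem 4.3]{DurStr} (see also \cite[Theorem 5.4]{Roc}). We let both sets move and assume derivability of neither graph.

\begin{cor}\label{pert}
Let $U$ be bounded, $V\subset\R^m$ an open ball and $Y$ a Banach space. Let $C:U\rightrightarrows\R^m$ and $K:U\rightrightarrows Y$ be Lipschitz with nonempty closed convex values. Let $f:U\times\R^m\to Y$ be continuously differentiable, with $f$ and $\nabla_yf$ Lipschitz on $U\times V$. Suppose that, on $U\times V$,
\begin{equation}\label{eb}
d(y,F(x))\le\mu\big[d(y,C(x))+d(f(x,y),K(x))\big].
\end{equation}
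Then, for almost every $x$ and $\mathcal H^m$-almost every $(y,p)\in\Nor F(x)$ with $y\in V$, the map $F$ is linearly differentiable at $(x,y)$ and, for all $u\in X$,
\[
D_BF(x,y)(u)=\{v\in D_BC(x,y)(u)\mid\nabla f(x,y)(u,v)\in D_BK(x,f(x,y))(u)\}.
\]
\end{cor}

\begin{pf}
Let $\varphi_1,\varphi_2$ be the two distances in the bracket. They are bounded and Lipschitz, and $\varphi_1(x,\cdot)$ is convex. If $M$ is a Lipschitz constant of $\nabla_yf$, the value of $f(x,\cdot)$ at the midpoint of $y,y'\in V$ is within $M|y-y'|^2/8$ of the mean of its values at $y$ and $y'$. So $\varphi_2(x,\cdot)+\frac M2|\cdot|^2$ is convex, and Theorem \ref{pen} applies. By (\ref{quot}), $v$ belongs to the right side of the formula exactly when the lower directional derivatives of $\varphi_1$ and $\varphi_2$ in the direction $(u,v)$ vanish. Part (ii) of the theorem completes the proof.
\end{pf}

\begin{rmk}
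For $f(x,y)=y$ we obtain $D_B(C\cap K)=D_BC\cap D_BK$ at these points. In this case (\ref{eb}) holds for $x$ near $\overline x$ if $C(\overline x)$ meets the interior of $K(\overline x)$. Indeed, $K(x)$ then contains a ball $B(c_x,\rho)$ with $c_x\in C(x)$ bounded and $\rho$ fixed, and moving $y\in C(x)$ towards $c_x$ gives $d(y,F(x))\le\rho^{-1}|y-c_x|\,d(y,K(x))$.
\end{rmk}

\section{Derivatives of maps with values in Hilbert space}

Single-valued Lipschitz maps from $X$ to $\ell_2$ are G\^ateaux differentiable almost everywhere. Our second main result shows that convex-valued maps may have no point of differentiability at all.

\begin{thm}\label{counter}
Let $\dim X\ge2$. There is a Lipschitz map $F:X\rightrightarrows\ell_2$ with nonempty compact convex values such that, for every $(x,y)\in\Gr F$, the set $\Dom D_UF(x,y)$ is contained in a line. In particular, $F$ is nowhere linearly differentiable, and no selection of $F$ has, at any point, one-sided derivatives in two linearly independent directions.
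\end{thm}

The main step is a construction in the plane which works outside a null set. Let $e_1,e_2$ be the canonical basis of $\R^2$ and $I=[0,1]^2$.

\begin{pr}\label{plane}
There are a $\sigma$-compact null set $Z\subset I$ and a bounded Lipschitz map $G:\R^2\rightrightarrows\ell_2$ with nonempty compact convex values with the following property. If $x\in I\setminus Z$, $y\in G(x)$ and $|u_\alpha-e_\alpha|\le1/10$ for $\alpha=1,2$, then $D_UG(x,y)(u_1)$ or $D_UG(x,y)(u_2)$ is empty.
\end{pr}

The parameter $x$ will pull a chain of rods, as in the kinematic model of a vehicle with trailers \cite{Lau}. The turning speeds of the rods are square summable, a pointwise counterpart of Jones's estimate for rectifiable curves \cite{Jon}. The coordinates of $G$ record distances from marked points to the lines carrying the rods. One line cannot pass near all three vertices of a triangle, and this forces a displacement in one of two directions at infinitely many scales.

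\medskip

\begin{pf}
\emph{Step 1: chains.} Put $s_j=3^{-j}$ and $r_j=s_j/100$, and fix $J\ge1$. A \emph{chain with head $x$} is a family $(z_0,\dots,z_J)$ in $\R^2$ with $z_J=x$ and $z_j-z_{j-1}=r_j\nu_j$, $|\nu_j|=1$. Let $L_j$ be the line through $z_{j-1}$ and $z_j$. Clearly,
\begin{equation}\label{near}
|z_j-x|\le s_j/200.
\end{equation}
When the head moves along a segment with unit speed, we move the chain by
\[
z_{j-1}'=\ip{z_j'}{\nu_j}\nu_j,\qquad r_j\nu_j'=z_j'-\ip{z_j'}{\nu_j}\nu_j\qquad(j=J,\dots,1).
\]
This is a smooth differential equation for $(\nu_j)$ on a torus, so it can be solved from any initial chain. Put $\omega_j=r_j|\nu_j'|$. Then $|z_j'|^2=|z_{j-1}'|^2+\omega_j^2$, whence
\begin{equation}\label{pyth}
|z_j'|\le1,\qquad\sum_j\omega_j^2\le1.
\end{equation}

Fix $b\in\R^2$ and put $d_j=d(b,L_j)=|\det(b-z_{j-1},\nu_j)|$. Since $z_{j-1}'$ is parallel to $\nu_j$, at almost every time
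\begin{equation}\label{d1}
|d_j'|\le|b-z_{j-1}|\,\omega_j/r_j.
\end{equation}
For $j<J$, the lines $L_j$ and $L_{j+1}$ meet at $z_j$, so $|d_{j+1}-d_j|\le|b-z_j||\det(\nu_j,\nu_{j+1})|$. Also $z_j'$ is parallel to $\nu_{j+1}$, so $\omega_j=|z_j'||\det(\nu_j,\nu_{j+1})|$. Hence
\begin{equation}\label{d2}
|z_j'|\,|d_{j+1}-d_j|\le|b-z_j|\,\omega_j.
\end{equation}

\emph{Step 2: two coordinates for each square.} A \emph{square of level $k$} is an open square of side $s_k$ of the triadic grid in $I$. Take such a square $P$, with center $a$, and an integer $N\ge1$. Put
\[
l=k+N+1,\qquad\tau=s_l,\qquad b_\alpha=a+\tau e_\alpha\quad(\alpha=1,2),
\]
and assume $l\le J$. Let $P_j$ be the square of level $j\ge k$ with center $a$, and put $P^*=P_{l+2}$. Points of $P^*$ are within $0.08\tau$ of $a$.

Let $\chi$ equal $1$ on $[0,1/2]$, vanish on $[1,\infty)$ and be affine in between. Put $c_j=\chi(|z_j-a|/s_j)$ for $k<j<l$, and $c_l=0$. The annuli
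\[
R_j=\{x\mid0.49s_j\le|x-a|\le1.01s_j\}\subset P_{j-1}\qquad(k<j<l)
\]
are pairwise disjoint. By (\ref{near}), $c_j=1$ if $|x-a|<0.49s_j$ and $c_j=0$ if $|x-a|>1.01s_j$. In particular $c_{k+1}\ge\dots\ge c_l$. For $b=b_\alpha$ put $\psi_j=\min\{d_j,\tau\}$ and define
\[
\Psi_i=\sum_{j=i+1}^{l}(c_{j-1}-c_j)\psi_j,\qquad\Phi_{P,\alpha}=\frac1N\sum_{i=k+1}^{l-1}\Psi_i.
\]
Then $0\le\Phi_{P,\alpha}\le\tau$, and $\Phi_{P,\alpha}=0$ when $x$ is in a neighborhood of $\R^2\setminus P$.

If $|x-a|\le1.4\tau$, then $\Phi_{P,\alpha}=\min\{d(b_\alpha,L_l),\tau\}$. Moreover $d(x,L_l)\le\tau/200$, and a unit normal to $L_l$ has a coordinate of modulus at least $1/\sqrt2$. Consequently, for every chain with head $x$,
\begin{equation}\label{constr}
\begin{aligned}
x\in P^*\ &\Longrightarrow\ \Phi_{P,1}+\Phi_{P,2}\ge0.6\tau,\\
|x-b_\alpha|\le0.18\tau\ &\Longrightarrow\ \Phi_{P,\alpha}\le0.2\tau.
\end{aligned}
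\end{equation}

Along a motion of the chain, at almost every time,
\[
\Psi_i'=c_i'\psi_{i+1}+\sum_{j=i+1}^{l-1}c_j'(\psi_{j+1}-\psi_j)+\sum_{j=i+1}^{l}(c_{j-1}-c_j)\psi_j'.
\]
We have $|c_j'|\le2|z_j'|/s_j$, and $c_j'=0$ unless $x\in R_j$ and $|z_j-a|\le s_j$. So the first term has modulus at most $2(\tau/s_i)\mathbf 1_{R_i}(x)$. The first sum has at most one nonzero term. For this term $|b-z_j|\le2s_j$, and (\ref{d2}) bounds it by $4\omega_j$. In the second sum the weights are nonnegative, with total at most $1$. If the weight of index $j$ is nonzero, then $c_{j-1}>0$, so $|b-z_{j-1}|\le4s_j$, and (\ref{d1}) gives $|\psi_j'|\le400\omega_j$. Averaging over $i$, and using again that the annuli are disjoint, we find
\begin{equation}\label{speed}
|\Phi_{P,\alpha}'|\le404\max_{k<j\le l}\omega_j+2\sqrt{\gamma_P(x)},\qquad
\gamma_P:=\frac1{N^2}\sum_{i=k+1}^{l-1}\frac{\tau^2}{s_i^2}\mathbf 1_{P_{i-1}}.
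\end{equation}
Call the subsquares of $P$ of level $l+2$ its \emph{children}. The function $\gamma_P$ is constant on each child, and
\begin{equation}\label{cost}
\gamma_P\le N^{-2},\qquad\int\gamma_P=\frac{9\tau^2}{N}=\frac{729}{N}\vol P^*.
\end{equation}

\emph{Step 3: choice of the squares.} We construct finite families $\mathcal P_1,\mathcal P_2,\dots$ in turn, using $N=4^n$ for the members of $\mathcal P_n$. The first generation of $\mathcal P_n$ consists of all the squares of one level, larger than every index $l$ used before. The next generation consists of those children $Q\ne P^*$ of squares $P$ of the current generation on which the sum of the functions $\gamma_{P'}$, over the squares $P'$ chosen so far for $\mathcal P_n$, is at most $2^{-n}$. This sum is constant on $Q$.

At each generation the total area is multiplied by at most $1-9^{-N-3}$. We stop at the first generation of area at most $2^{-n}$, and let $\mathcal P_n$ be the union of the preceding ones. Put
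\[
\Gamma_n=\sum_{P\in\mathcal P_n}\gamma_P,\qquad O_n=\bigcup_{P\in\mathcal P_n}P^*.
\]
Considering the smallest member of $\mathcal P_n$ containing a given point, we get $\Gamma_n\le2^{-n}+N^{-2}\le2^{1-n}$ everywhere. The squares $P^*$, $P\in\mathcal P_n$, are disjoint, so $\int\Gamma_n\le729\cdot4^{-n}$ by (\ref{cost}). Apart from grid lines, a point of $I\setminus O_n$ lies in the discarded generation or in $\{\Gamma_n>2^{-n}\}$. Therefore $\vol(I\setminus O_n)\le730\cdot2^{-n}$, and
\[
Z:=\bigcup_{n_0}\ \bigcap_{n\ge n_0}(I\setminus O_n)
\]
is a $\sigma$-compact null set. Let $\mathcal P=\bigcup_n\mathcal P_n$. By construction, the members of $\mathcal P$ containing a given point have pairwise disjoint index intervals $(k,l]$.

\emph{Step 4: the map.} We work in $\ell_2(\mathcal P\times\{1,2\})$. Associate with a chain the vector $\Phi$ whose coordinates are $\Phi_{P,\alpha}$ for the finitely many $P$ with $l\le J$, and zero for the other $P$. Along a motion only the squares containing $x$ contribute to $\Phi'$. So (\ref{pyth}) and (\ref{speed}) give
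\[
\|\Phi'\|^2\le4\Big(404^2\sum_j\omega_j^2+4\sum_n\Gamma_n(x)\Big)\le4(404^2+8)<810^2.
\]
Let $G_J(x)$ be the closed convex hull of the vectors $\Phi$ of all chains with head $x$. Any chain can be pulled from $x$ to any other point along a segment, so $G_J$ is $810$-Lipschitz.

At most one square of each level contains $x$, and $\tau\le s_{k+2}$ for a square of level $k$. Thus, for every $k$, the part of $\Phi$ corresponding to squares of level at least $k$ has norm at most $s_k$. These conditions define a compact convex set, independent of $J$ and $x$. By the Arzel\`a--Ascoli theorem, a subsequence of $(G_J)$ converges pointwise, in the Hausdorff metric, to a bounded $810$-Lipschitz map $G$ with nonempty compact convex values. The inequalities (\ref{constr}) are linear in $\Phi$, so they hold for every element of $G(x)$ and every $P\in\mathcal P$.

\emph{Step 5: the derivative.} Let $x,y,u_1,u_2$ be as in the statement and suppose that $v^\alpha\in D_UG(x,y)(u_\alpha)$ for $\alpha=1,2$. Since $x\in I\setminus Z$, there is a sequence of distinct $P\in\mathcal P$ with $x\in P^*$, and along it $\tau\to0$. We have $|x+\tau u_\alpha-b_\alpha|\le0.18\tau$ and $d(y+\tau v^\alpha,G(x+\tau u_\alpha))=o(\tau)$. By (\ref{constr}),
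\[
y_{P,\alpha}+\tau v^\alpha_{P,\alpha}\le0.2\tau+o(\tau),\qquad y_{P,1}+y_{P,2}\ge0.6\tau.
\]
Hence $v^1_{P,1}+v^2_{P,2}\le-0.2+o(1)$. This is impossible, because the coordinates of a vector of $\ell_2$ tend to zero.
\end{pf}

The set $Z$ can be handled by single-valued maps. Lipschitz maps which are not differentiable at any point of a planar null set are due to Alberti, Cs\"ornyei and Preiss \cite{ACP}. Proximal maps which are close to the identity and collapse a compact null set appear in the work of G\'asp\'ar \cite{Gas}. We need a directional statement, so we give a direct proof which uses maps of the latter kind.

\begin{lm}\label{null}
For every compact null set $Z\subset\R^2$ there is a $1$-Lipschitz map $f:\R^2\to\ell_2$, with $\|f\|\le2$, such that at each $x\in Z$ the directions in which $f$ has a one-sided derivative lie in a line.
\end{lm}

\begin{pf}
We first show that for each $\varepsilon>0$ there are $\rho>0$ and $T:\R^2\to\R^2$ with $|T-\mathrm{id}|\le\varepsilon$,
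\begin{equation}\label{firm}
|Tx-Tx'|^2+|(x-Tx)-(x'-Tx')|^2\le|x-x'|^2\quad\text{for all }x,x',
\end{equation}
and such that each $x\in Z$ admits a unit vector $\nu$ with
\begin{equation}\label{flat}
|\ip{T(x+d)-Tx}{\nu}|\le|d|^2/\rho\quad\text{for all }d\in\R^2.
\end{equation}

Take a bounded open $O\supset Z$ with $0<5\vol O\le\pi\varepsilon^2$, and let $v$ be the function of Theorem \ref{tools} (iii). Let $w$ be the convex envelope of $g=|\cdot|^2/2-v$. Since $g$ is continuous and superlinear, each $x\in\R^2$ is a convex combination $\sum\lambda_ix_i$ of at most three points, with $\lambda_i>0$ and $w(x)=\sum\lambda_ig(x_i)$. Let $\ell$ be an affine function supporting $w$ at $x$, with slope $\xi$. Then $\ell\le g$ with equality at each $x_i$, and $w=\ell$ on the convex hull of the $x_i$. It follows that $v$ is differentiable at $x_i$ with $\nabla v(x_i)=x_i-\xi$, and that
\begin{equation}\label{touch}
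0\le v(x_i+d)-v(x_i)-\ip{x_i-\xi}{d}\le|d|^2/2.
\end{equation}
The left inequality reads $g(x_i+d)\le\ell(x_i+d)+|d|^2/2$. Averaging gives $w(x+d)\le\ell(x+d)+|d|^2/2$. So $w$ is differentiable, and $T=\nabla w$ satisfies (\ref{firm}) by the Baillon--Haddad theorem (see \cite[Theorem 18.15]{BauCom}). Also $|x-Tx|=|\sum\lambda_i\nabla v(x_i)|\le\varepsilon$.

By (\ref{touch}) and convexity, $\nabla v$ maps $B(x_i,r)$ into the closed ball of radius $2r$ about $\nabla v(x_i)$. If $x_i\in O$, the transport property for small $r$ gives $\pi r^2/\vol O\le4r^2/\varepsilon^2$, contrary to the choice of $O$. So no $x_i$ lies in $O$. Let $3\rho$ be the distance from $Z$ to $\R^2\setminus O$. For $x\in Z$ choose $i$ with $\lambda_i\ge1/3$. Both points $x\pm(x_i-x)/3$ belong to the convex hull on which $T=\xi$. Thus $T(x\pm\rho\nu)=Tx$ for $\nu=(x_i-x)/|x_i-x|$. Monotonicity of $T$ gives $\ip{T(x+d)-Tx}{d\mp\rho\nu}\ge0$, and (\ref{flat}) follows because $T$ is $1$-Lipschitz.

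Now put $\varepsilon_1=1$. Given $\varepsilon_k$, take $T_k,\rho_k$ as above and set
\[
t_k=\min\{\rho_k,\varepsilon_k\}/k,\qquad\varepsilon_{k+1}=t_k/(2k).
\]
The uniform limits $S_k=\lim_{J}T_{k+1}\circ\dots\circ T_J$ exist for $k\ge0$ and are $1$-Lipschitz. For $k\ge1$ they satisfy $S_{k-1}=T_k\circ S_k$ and $|S_k-\mathrm{id}|\le2\varepsilon_{k+1}=t_k/k$. Define
\[
f=(f_k)_{k\ge1},\qquad f_k=(\mathrm{id}-T_k)\circ S_k.
\]
Then $\|f\|\le\sum\varepsilon_k\le2$. By (\ref{firm}),
\[
|f_k(x)-f_k(x')|^2\le|S_kx-S_kx'|^2-|S_{k-1}x-S_{k-1}x'|^2,
\]
so $f$ is $1$-Lipschitz. Let $x\in Z$ and let $\nu_k$ be given by (\ref{flat}) for $T_k$. Since $\mathrm{id}-T_k$ is $1$-Lipschitz, for every $u$ we have
\[
\big|t_k^{-1}\ip{f_k(x+t_ku)-f_k(x)}{\nu_k}-\ip u{\nu_k}\big|\le(2+|u|^2)/k.
\]
If $f$ has a one-sided derivative at $x$ in the direction $u$, the difference quotients converge in $\ell_2$, so the first term tends to zero. Hence $\ip u{\nu_k}\to0$. All such $u$ are orthogonal to a fixed cluster point of $(\nu_k)$.
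\end{pf}

\begin{pf}[Proof of Theorem \ref{counter}]
Write the set $Z$ of Proposition \ref{plane} as a union of compact sets $Z_n$, and let $f^n$ be the corresponding maps of Lemma \ref{null}. The map
\[
H(x)=G(x)\times\{(2^{-n}f^n(x))_n\}
\]
is bounded and Lipschitz, with compact convex values in a separable Hilbert space. For $x\in I$ and $y\in H(x)$, the set $\Dom D_UH(x,y)$ contains no pair $u_1,u_2$ with $|u_\alpha-e_\alpha|\le1/10$. This follows from Proposition \ref{plane} if $x\notin Z$, and from Lemma \ref{null} if $x\in Z$, since such a pair is linearly independent.

For independent $u_1,u_2\in X$ there is a bounded linear $\Lambda:X\to\R^2$ with $|\Lambda u_\alpha-e_\alpha|<1/10$. This condition is open in $(u_1,u_2)$ and $X$ is separable, so countably many operators suffice. Enumerate their translates by vectors of $\mathbb Z^2$ as $\pi_n=\Lambda_n+\zeta_n$, and define, in the $\ell_2$-sum,
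\[
F(x)=\prod_n\delta_nH(\pi_nx),\qquad\delta_n=2^{-n}(1+\|\Lambda_n\|)^{-1}.
\]
This map is Lipschitz, with nonempty compact convex values. Suppose that $\Dom D_UF(x,y)$ contains independent vectors $u_1,u_2$. Choose $n$ with $\pi_nx\in I$ and $|\Lambda_nu_\alpha-e_\alpha|<1/10$. By (\ref{quot}), both vectors $\Lambda_nu_\alpha$ belong to $\Dom D_UH(\pi_nx,\delta_n^{-1}y_n)$, a contradiction. The last assertion holds because a one-sided derivative of a selection belongs to the Ursescu derivative.
\end{pf}

\begin{rmk}
The line in Theorem \ref{counter} cannot be replaced by $\{0\}$. Let $F$ be any Lipschitz map with closed convex values in a Hilbert space, $(x,y)\in\Gr F$ and $u\in X$. Moreau's sweeping process \cite{Mor} gives a Lipschitz selection of $t\mapsto F(x+tu)$ starting at $y$, and this selection is differentiable almost everywhere. So the points at which $\pm u\in\Dom D_UF$ are dense in $\Gr F$.
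\end{rmk}

\section{Concluding remarks}

For Lipschitz convex data and finitely many decision variables, the derivability assumptions in the first order calculus of Bouligand derivatives can be dropped at almost every parameter and almost every optimal solution, and the resulting rules are exact. The parameter space, and in Corollary \ref{pert} the constraint space, may be infinite dimensional. By Example \ref{ex}, one has to exclude some objectives and not only some parameters. When the decision variable lies in $\ell_2$, Lipschitz continuity, convexity and compactness together do not provide a single point at which the map is proto-differentiable with an everywhere defined derivative. In that setting the hypotheses of \cite{DurStr} have to be verified from additional structure of the data. We have not considered second order derivatives.

\end{document}
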